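# Linear Private Structured-Subset Retrieval Can Need Subpacketization $K^{\Omega(1/\varepsilon)}$ to Come Within $\varepsilon$ of Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Private Structured-Subset Retrieval (PSSR), a user privately retrieves $D$ of $K$ messages from $N$ non-colluding servers, and the demand belongs to a known family. Issa and Heidarzadeh asked how the retrieval rate depends on the subpacketization level $L$. We show that, for linear schemes, no fixed polynomial subpacketization suffices to approach capacity on all families. Fix $N\ge2$, a finite field, and an integer $k\ge3$. For infinitely many $K=2D$, there is a family on which no balanced linear scheme with $L\le K^{k/2-1}/\log K$ exceeds the unrestricted capacity $N/(N+1)$. Yet a balanced $\{0,1\}$-linear scheme with $L\le K^{k\log\log K}$ exceeds it by $\Omega(1/(Nk))$. On these families, the optimization framework of Issa and Heidarzadeh gains at most $o(1)$, at any subpacketization. We also show that, when $K=2D$, a family has capacity above $N/(N+1)$ exactly when it is intersecting. For fixed $N$ and almost all maximal intersecting families, the least subpacketization at which a balanced linear scheme exceeds this rate is $2^D$, up to factors polynomial in $D$.

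## I. Introduction

Private Information Retrieval (PIR) lets a user read a message from replicated servers while hiding its index from each of them [2]. In Multi-message PIR (MPIR), the user reads any $D$ of the $K$ messages. Banawan and Ulukus [3] showed that the MPIR capacity for $K=2D$ and $N$ servers is $N/(N+1)$.

Issa and Heidarzadeh [1] introduced Private Structured-Subset Retrieval (PSSR), in which the demand comes from a known family of $D$-subsets. They gave a rate upper bound following [5], an achievable rate $R_*$ from an optimization framework extending [4], and a subpacketization lower bound based on divisibility. They left open the tradeoff between rate and subpacketization, and asked whether more general coded combinations improve on their framework.

Known cases suggest that short messages cost little rate. For single-message PIR with capacity $C$, the optimal download at length $L$ is $\lceil L/C\rceil$ [6], so the loss is $O(1/L)$ regardless of $K$. When database security is also required, $L\le N-1$ suffices for every demand family [8]. Exponential subpacketization bounds are known, but those we are aware of concern a particular scheme [9] or attaining the optimal rate exactly [7], [10].

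We show that PSSR behaves differently. On some families, every linear scheme with subpacketization below a large power of $K$ loses a *constant* amount of rate. On the same families, $R_*$ is a constant below the rate of a balanced $\{0,1\}$-linear scheme. For $K=2D$, we also determine which families allow any gain over MPIR, and locate the worst-case subpacketization at which balanced linear schemes first obtain one.

The proofs draw on ideas from other areas. The converse uses zero-pattern counting, as in lower bounds for span programs [11]. That an arbitrary function can become cheap under amortization was shown by Potechin [12] for branching programs and by Applebaum and Arkis [13] for conditional disclosure of secrets. Our amortization restricts a polynomial to lines, as in Cook and Mertz [14], and uses high-order vanishing, as in multiplicity codes [15]. The threshold $2^{K/2}$ parallels the square-root bounds for linear conditional disclosure [18] and linear secret sharing [19]. The main steps specific to PSSR are a conversion of rank differences into download savings (Lemma 4) and an encoding of demands under which the saving is a constant fraction of the download (Section V-D).

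## II. Problem Setup

We write $[i:j]=\{i,\dots,j\}$, and $\log$ is to base two. Fix a finite field $\mathbb F_q$ of characteristic $p$.

Each of $N\ge2$ servers stores $K$ independent uniform messages $X_1,\dots,X_K\in\mathbb F_q^L$. We call $L$ the *subpacketization level*. The user wants $X_W$ for some $W$ in a family $\mathcal F$ of $E$ subsets of $[1:K]$, each of size $D$. The user sends queries $Q_1,\dots,Q_N$, generated independently of the messages. Server $n$ returns a function $A_n$ of $Q_n$ and the messages.

*Correctness* means that the queries and answers determine $X_W$. *Privacy* means that the distribution of each $Q_n$ does not depend on $W$. The *rate* is $R=DL/\sum_nH(A_n\mid Q_n)$, in $q$-ary units, and the *capacity* is its supremum over all schemes and all $L$.

We use the following classes of schemes.

- A scheme is *linear* if $Q_n$ is a matrix $M_n$ with $KL$ columns and $A_n=M_nX$. Then $R=DL/\sum_n\mathbb E\,\mathrm{rk}\,M_n$. It is *$\{0,1\}$-linear* if all matrix entries are $0$ or $1$.
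- A linear scheme is *balanced* if every query consists of the same number $T$ of independent rows. Then $R=DL/(NT)$, as in [1, Section IV-B].
- A linear scheme is *disjoint* if every column of every query has at most one nonzero entry. All schemes constructed in [1] are disjoint, by the third structural property in [1, Section V-A]. In particular, $R_*$ is the rate of a disjoint scheme.

Throughout, $K=2D\ge4$ and $\overline S=[1:K]\setminus S$. Define the *saving* $\sigma$ of a scheme by

$$\frac1R=1+\frac{1-\sigma}{N}.\tag{1}$$

Thus $\sigma$ is the fraction of the optimal MPIR download overhead that the scheme removes. A scheme exceeds the MPIR capacity exactly when $\sigma>0$. The first two terms of the converse in [1, Theorem 1] give $D/R\ge D+|W'\setminus W|/N$ for every scheme. Equivalently,

$$\sigma\le |W\cap W'|/D\qquad\text{for all }W,W'\in\mathcal F.\tag{2}$$

A family is *intersecting* if it contains no complementary pair $\{S,\overline S\}$. It is *maximal intersecting* if it contains exactly one member of every complementary pair of $D$-subsets.

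## III. Main Results

**Theorem 1.** *Fix $N\ge2$, $q$, and an integer $k\ge3$. For infinitely many $K=2D$, there is a family of $\Theta(K^k)$ demands with the following properties. Implied constants depend only on $N,q,k$.*

*(a) Some balanced $\{0,1\}$-linear scheme with $L\le K^{k\log\log K}$ has $\sigma\ge1/(1000k)$.*

*(b) If $L\le K^{k/2-1}/\log K$, every balanced linear scheme has $\sigma\le0$, and every linear scheme has $\sigma\le O(1/\sqrt{\log K})$.*

*(c) Every disjoint scheme, at any subpacketization level, has $\sigma\le O(K^{-(k-1)/2})$.*

By (1), the scheme in (a) exceeds $N/(N+1)$ by at least $N\sigma/(N+1)^2\ge1/(2250Nk)$. Comparing with (b) gives the following.

**Corollary 1.** *Fix $N\ge 2$, $q$, and $0<\varepsilon\le1/(7500N)$, and let $k=\lfloor1/(2500N\varepsilon)\rfloor$. For infinitely many $K$, there is a family on which every linear scheme with rate within $\varepsilon$ of capacity has $L>K^{k/2-1}/\log K$.*

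The next theorem treats arbitrary families with $K=2D$.

**Theorem 2.** *Fix $N\ge2$ and $q$, and let $K=2D\ge4$.*

*(a) Every intersecting family has a balanced linear scheme with $L=24N^2D^22^D$ and $\sigma>0$, which is $\{0,1\}$-linear when $q$ is even. For every $q$, it also has a balanced $\{0,1\}$-linear scheme with $L=2^{O(D\log D)}$ and $\sigma\ge1/(125D)$.*

*(b) Every scheme has $\sigma\le0$ if the family is not intersecting, and $\sigma\le1/D$ if it is maximal intersecting.*

*(c) For at least a fraction $1-0.6^D$ of the maximal intersecting families, every balanced linear scheme with*

$$L\le\frac{2^D}{12\sqrt N\,D^{7/4}}$$

*has $\sigma\le0$, and every disjoint scheme has $\sigma\le6D^{3/4}2^{-D}$.*

**Remark 1.** In the families of Theorem 1, the messages form $D$ pairs and each demand takes one message from each pair. Running the two-message scheme of [2] on every pair gives $\sigma=0$ with $L=N^2$. Hence, for any subpacketization budget between $N^2$ and $K^{k/2-1}/\log K$, the best balanced linear rate is exactly $N/(N+1)$. Parts (a) and (b) determine the least $L$ giving saving $1/(1000k)$ up to a factor $O(\log\log K)$ in the exponent.

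**Remark 2.** The subpacketization converse of [1] uses only the integrality of $DL/(NR)$. At saving $1/(1000k)$, this condition already holds for $L=1000kN^2$, whatever $K$ is. The obstruction in Theorem 1 grows with $K$ and survives a small decrease in the target rate.

**Remark 3.** Theorem 2 shows that the optimal saving of every maximal intersecting family is $\Theta(1/D)$, even when nonlinear schemes are allowed. For almost all such families, the framework of [1] obtains at most an exponentially small part of it. The loss comes from using each subpacket at most once per server. The restriction to coefficients $0$ and $1$ costs arbitrarily little rate (Lemma 5).

**Remark 4.** Our subpacketization lower bounds apply to linear schemes only, and the hard families are obtained by random choice. Unlike the schemes of [1], ours depend on the characteristic of the field. We have not optimized the constants.

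## IV. Converse Proofs

For a matrix $M$ with $KL$ columns, let $M_S$ consist of the columns belonging to the messages in $S$, and put $\mathrm{rk}_M(S)=\mathrm{rk}\,M_S$. We show that a positive saving requires queries with larger rank on demands than on their complements. We then show that small matrices cannot do this for a random family.

### A. Ranks of Queries

**Lemma 1.** *In a linear scheme, any queries $M_1,\dots,M_N$ sent together for demand $W$ satisfy*

$$\sum_n\mathrm{rk}\,M_n\ge DL+\max_n\mathrm{rk}_{M_n}(\overline W),\qquad \sum_n\mathrm{rk}_{M_n}(W)\ge DL.\tag{3}$$

*Proof.* Stack the queries into a matrix $M$. By correctness, its row space contains the $DL$ unit vectors belonging to $W$. Hence $\mathrm{rk}\,M=DL+\mathrm{rk}_M(\overline W)$ and $\mathrm{rk}_M(W)=DL$. Both inequalities follow. ∎

We use the theorem of Rónyai, Babai, and Ganapathy [11]: over any field, $a$ polynomials of degree at most $b$ in $v$ variables have at most $\binom{ab+v}{v}$ zero-patterns. A zero-pattern records which of the polynomials vanish at a point.

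**Lemma 2.** *Fix $L$ and a collection $\mathcal S$ of $2E$ subsets of size $D$. As $M$ varies, the list $(\mathrm{rk}_M(S))_{S\in\mathcal S}$ takes at most $(6E)^{7D^2L^2}$ values.*

*Proof.* Put $h=DL$. Only the row space matters, so we may take $M$ to be $2h\times2h$. Let $P$ be $h\times2h$ and let $P'$ be $h\times h$. The leading principal minors of the matrices $PM_SP'$ are $2Eh$ polynomials, of degree at most $3h$, in the $7h^2$ entries of $M,P,P'$.

For fixed $M$, the minor of order $j$ is a nonzero polynomial in $(P,P')$ exactly when $j\le\mathrm{rk}_M(S)$. Over the algebraic closure, some $(P,P')$ makes all these nonzero polynomials nonvanishing. Distinct rank lists therefore give distinct zero-patterns. Their number is at most

$$\binom{6Eh^2+7h^2}{7h^2}\le\Big(\frac{e(6E+7)}7\Big)^{7h^2}\le(6E)^{7h^2}.\qquad∎$$

### B. Upper Bounding the Saving

**Lemma 3.** *Fix $E$ distinct complementary pairs of $D$-subsets. Form $\mathcal F$ by choosing one member of each pair, uniformly and independently. Put $\Lambda=D^{-1}\sqrt{E/\ln(6E)}$. With probability at least $1-0.6^D$, the following hold for all $L$.*

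*(i) Every balanced linear scheme with $L\le\Lambda/(4\sqrt N)$ has $\sigma\le0$.*

*(ii) Every linear scheme has $\sigma\le4NL/\Lambda$.*

*(iii) Every disjoint scheme has $\sigma\le3\sqrt{D/E}$.*

*Proof.* Let $\mathcal S$ consist of the $2E$ members of the pairs.

(i) Define $\mathcal H(M)=\{S\in\mathcal S:\mathrm{rk}_M(S)\ge DL/N\}$. Suppose a balanced scheme has $\sigma>0$, so that $NT-DL<DL/N$. By privacy, a matrix $M$ that a server receives with positive probability occurs under every demand. The first inequality in (3) gives $\mathrm{rk}_M(\overline W)<DL/N$ for all $W\in\mathcal F$. Hence $\mathcal H(M)\subseteq\mathcal F$.

The second inequality gives $\sum_n\Pr[W\in\mathcal H(M_n)]\ge1$ for each $W\in\mathcal F$. Summing over $W$ shows that some possible query $M$ has $|\mathcal H(M)|\ge E/N$.

A fixed collection of at least $E/N$ sets lies in $\mathcal F$ with probability at most $2^{-E/N}$. For $L\le\Lambda/(4\sqrt N)$, this is at most $(6E)^{-8D^2L^2}$. By Lemma 2, (i) fails at a given $L$ with probability at most $(6E)^{-D^2L^2}$.

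(ii) Define

$$b(M)=\frac1E\sum_{W\in\mathcal F}\big(\mathrm{rk}_M(W)-\mathrm{rk}_M(\overline W)\big).$$

In (3), replace the maximum by the average over servers, take expectations, and average over $W$. Since the law of $M_n$ does not depend on $W$, we obtain $DL/R\ge DL+DL/N-\frac1N\sum_n\mathbb E\,b(M_n)$. That is,

$$\sigma DL\le\sum_n\mathbb E\,b(M_n).\tag{4}$$

For fixed $M$ and random $\mathcal F$, the quantity $b(M)$ is an average of $E$ independent symmetric variables in $[-DL,DL]$. Hoeffding's inequality gives

$$\Pr\big[b(M)>4DL^2/\Lambda\big]\le e^{-8EL^2/\Lambda^2}=(6E)^{-8D^2L^2}.$$

By Lemma 2 and (4), (ii) fails at a given $L$ with probability at most $(6E)^{-D^2L^2}$.

(iii) For a single row $v$, the value $b(v)$ depends only on which messages $v$ involves. There are $4^D$ possibilities. Hoeffding's inequality shows that $b(v)\le2\sqrt{D/E}$ for all of them, except with probability at most $4^De^{-2D}$.

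For a disjoint query, $\mathrm{rk}_M(S)$ is the number of rows involving a message in $S$. Thus $b(M)$ is the sum of $b(v)$ over the nonzero rows, and $b(M)\le2\sqrt{D/E}\,\mathrm{rk}\,M$. Now (4) gives $\sigma\le2\sqrt{D/E}/R$. If $\sigma>0$, then $1/R<3/2$, which proves (iii).

Summing over $L$, the total failure probability is at most $4\cdot6^{-D^2}+(4/e^2)^D\le0.6^D$. ∎

### C. The Families of Theorem 1

For the rest of the paper, let $r=3$ if $p\ne3$, and $r=5$ if $p=3$. For $d\ge1$, index the messages by

$$(\nu,j,a,b)\in[1:k]\times[1:r-1]\times\mathbb Z_r^d\times\{0,1\}.$$

Thus $D=(r-1)kr^d$. For $x=(x_1,\dots,x_k)\in(\mathbb Z_r^d)^k$, define the $D$-subset

$$S_x=\big\{(\nu,j,a,b):\ b=1\text{ if and only if }\langle a,x_\nu\rangle=j\big\}.\tag{5}$$

Let $\mathcal R$ contain exactly one of $x$ and $-x$ for each $x\ne0$. The set $S_x$ determines $x$ and always contains $(1,1,0,0)$. So the pairs $\{S_x,\overline{S_x}\}$, $x\in\mathcal R$, are distinct.

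Apply Lemma 3 to these pairs. Here $E=(r^{kd}-1)/2=\Theta(K^k)$ and $\Lambda=\Theta(K^{k/2-1}/\sqrt{\log K})$. For large $d$, this gives a family satisfying Theorem 1(b) and (c). Section V-D proves (a) for every choice of one set from each pair.

### D. Proof of Theorem 2(b) and (c)

The first claim in (b) follows from (2). For the second, note that any two $D$-subsets are connected by single-element exchanges. Hence some $W'\in\mathcal F$ and some $S\notin\mathcal F$ differ by one exchange. By maximality $\overline S\in\mathcal F$, and $|W'\cap\overline S|=1$. Now apply (2).

For (c), apply Lemma 3 to all complementary pairs. Then $\mathcal F$ is a uniformly random maximal intersecting family, $E=\frac12\binom{2D}{D}\ge4^D/(4\sqrt D)$, and $\ln(6E)\le2D$. Hence $\Lambda\ge2^D/(\sqrt8\,D^{7/4})$, and both bounds follow. ∎

## V. Achievability Proofs

We first work over a finite field $\mathbb K$ of characteristic $p$. Choosing a basis of $\mathbb K$ over $\mathbb F_p$ turns a balanced $\mathbb K$-linear scheme into one with coefficients in $\mathbb F_p$. This preserves the rate and multiplies $L$ by $[\mathbb K:\mathbb F_p]$. The resulting scheme is valid over $\mathbb F_q$.

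### A. From Separators to Schemes

Given a $\mathbb K$-space $Z$ and linear maps $\rho_1,\dots,\rho_K:Z\to\mathbb K^g$, write $Z(S)=\bigcap_{i\in S}\ker\rho_i$. We call these data a *$(g,s)$-separator* for $\mathcal F$ if

$$\dim Z(W)=s\quad\text{and}\quad Z(\overline W)=0\qquad\text{for all }W\in\mathcal F.$$

The space $Z(W)$ will supply directions of the interference that are invisible in all the answers. The user never has to download them.

**Lemma 4.** *If $\mathcal F$ has a $(g,s)$-separator over $\mathbb K$ and $|\mathbb K|>E$, then it has a balanced $\mathbb K$-linear scheme with $L=6N^2Dg$ and $\sigma=s/(6Dg)$.*

*Proof.* The direct sum of $N$ copies is an $(Ng,Ns)$-separator. So it suffices to assume that $N$ divides $g$ and $s$, and to construct a scheme with

$$\ell=6Dg,\qquad L=N\ell,\qquad T=D\ell+D(\ell-s)/N.$$

These parameters give $\sigma=s/\ell$. Since $Z(\overline W)=0$, we have $s\le\dim Z\le Dg$. Regard $Z$ as a subspace of $\mathbb K^{Dg}$.

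*Step 1: Strengthening the separator.* Let $P\subset\mathbb K^\ell$ be the span of the first $3Dg$ coordinates. Define $\hat\rho_i:Z^K\to P$ by

$$\hat\rho_i(v_1,\dots,v_K)=\big(\rho_i(v_1),\dots,\rho_i(v_K),v_i\big).$$

Let $\hat Z_W$ consist of the $v$ with $v_j=0$ for $j\in W$ and $v_j\in Z(W)$ for $j\in\overline W$. It has dimension $Ds$, and the following hold.

- (P1) For $i\in W$, the map $\hat\rho_i$ vanishes on $\hat Z_W$.
- (P2) The values $\hat\rho_i(v)$, $i\in\overline W$, determine $v$.
- (P3) If $\hat\rho_i(v)\in\hat\rho_i(\hat Z_W)$ for every $i\in\overline W$, then $v\in\hat Z_W$.

The first two are immediate from the definition of a separator. For (P3), the last component gives $v_i\in Z(W)$ for $i\in\overline W$. For $j\in W$, the $j$th component gives $\rho_i(v_j)=0$ for all $i\in\overline W$, so $v_j=0$.

Let $C\subset(\mathbb K^\ell)^K$ be the image of $\hat\rho=(\hat\rho_1,\dots,\hat\rho_K)$. This space does not depend on $W$, and $\dim C\le KDg=D\ell/3$.

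*Step 2: Queries and privacy.* Fix matrices $G_1,\dots,G_N$, each with $T$ rows from $C^\perp$. They are chosen in Step 4 and do not depend on $W$.

Given $W$ and $i\in\overline W$, put $P_i=\hat\rho_i(\hat Z_W)$. Choose an invertible map $\tau_i$ of $\mathbb K^\ell$ that fixes $P_i$ pointwise and satisfies $P\cap\tau_i^{-1}(P)=P_i$. To obtain one, exchange a complement of $P_i$ in $P$ with a subspace of the last $\ell/2$ coordinates.

The user draws independent uniform invertible $L\times L$ matrices $B_1,\dots,B_K$. For $i\in W$, split $B_iX_i$ into $N$ blocks $x_i^1,\dots,x_i^N\in\mathbb K^\ell$. For $i\in\overline W$, let $y_i$ be the first $\ell$ entries of $B_iX_i$. Let $\xi=(x,y)$ collect these $(N+1)D\ell$ unknowns. Define $\pi_n(\xi)\in(\mathbb K^\ell)^K$ by

$$\pi_n(\xi)_i=\begin{cases}x_i^n,&i\in W,\\ y_i,&i\in\overline W,\ n\text{ odd},\\ \tau_iy_i,&i\in\overline W,\ n\text{ even}.\end{cases}$$

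The user asks server $n$ for $G_n\pi_n(\xi)$. The query matrix is $G_n$ times a block-diagonal matrix. Whatever $W$ is, the $K$ diagonal blocks are independent uniform $\ell\times L$ matrices of rank $\ell$. This proves privacy.

*Step 3: Correctness for one demand.* Let

$$Y=\big\{\xi:\ x=0,\ y=(\hat\rho_i(v))_{i\in\overline W}\text{ for some }v\in\hat Z_W\big\}.$$

By (P2), $\dim Y=Ds$, so $\dim Y^\perp=NT$. Every coordinate of $x$, viewed as a functional, belongs to $Y^\perp$. It therefore suffices that the downloaded functionals form a basis of $Y^\perp$.

The functionals available from server $n$ form the space $\mathcal A_n=\{\lambda\circ\pi_n:\lambda\in C^\perp\}$. By (P1) and the choice of $\tau_i$, we have $\pi_n(Y)\subseteq C$, so $\mathcal A_n\subseteq Y^\perp$. By Rado's theorem [21], one can choose $T$ vectors from each $\mathcal A_n$, all jointly independent, provided that

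$$\dim\sum_{n\in J}\mathcal A_n\ge|J|T\qquad\text{for every nonempty }J\subseteq[1:N].\tag{6}$$

The functionals in this sum involve only the $(|J|+1)D\ell$ variables $y$ and $(x^n)_{n\in J}$. In these variables, their common kernel consists of the vectors such that, for each $n\in J$, $\pi_n(\xi)=\hat\rho(v^n)$ for some $v^n\in Z^K$.

Suppose all members of $J$ have the same parity. By (P2), all $v^n$ coincide, so the kernel has dimension at most $D\ell/3$. Also $|J|\le\lceil N/2\rceil\le2N/3$. Hence the left side of (6) is at least

$$|J|D\ell+2D\ell/3\ge|J|(D\ell+D\ell/N)\ge|J|T.$$

Suppose instead that $J$ contains both parities. A kernel vector has $y_i\in P\cap\tau_i^{-1}(P)=P_i$ for all $i\in\overline W$. By (P3), each $v^n$ lies in $\hat Z_W$, and by (P1), each $x^n$ with $n\in J$ is zero. The kernel thus has dimension $Ds$. The left side of (6) equals $|J|D\ell+D(\ell-s)\ge|J|T$. This proves (6).

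*Step 4: One choice for all demands.* Express the rows of $G_1,\dots,G_N$ in a fixed basis of $C^\perp$, with indeterminate coefficients. For each $W$, take the determinant of the $NT$ downloaded functionals in a basis of $Y^\perp$. It is a nonzero polynomial by Step 3, and it has degree at most one in each indeterminate. The product over $W$ has degree at most $E<|\mathbb K|$ in each indeterminate, so it is nonzero at some point over $\mathbb K$. That point defines $G_1,\dots,G_N$. ∎

### B. Reduction to Coefficients in $\{0,1\}$

The next lemma uses the disjoint recovery sets of a grid parity code, as in [20].

**Lemma 5.** *Suppose a balanced linear scheme has coefficients in $\mathbb F_p$, subpacketization $L$, and saving $\sigma$. For every integer $w\ge2$, there is a balanced $\{0,1\}$-linear scheme with subpacketization $w^pL$ and saving at least $\sigma-2pN^2/w$.*

*Proof.* Run $w^p$ copies of the scheme with the same queries, indexed by $\gamma\in[1:w]^p$. Each of the $KL$ original subpacket positions now holds an array $(z_\gamma)$. Ask every server also for the sums of each array along all $pw^{p-1}$ axis-parallel lines.

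Consider a term $cz_\gamma$ of a requested combination. Choose $j\in[0:p-1]$ with $j\equiv-c\pmod p$. Replace the term by the sum of the entries other than $z_\gamma$ on the lines through $\gamma$ in the first $j$ directions. These punctured lines are disjoint, so all coefficients are now $0$ or $1$. The replacement equals $cz_\gamma$ plus $j$ downloaded line sums, so the user can recover the original answers.

Each query has $T'=w^pT+pw^{p-1}KL$ rows. Remove dependent rows and append unit rows until the rank is $\min(T',Kw^pL)$. The new query is a function of the old one, so privacy holds. Finally, $1/R$ increases by at most $2pN/w$. ∎

### C. Encoding a Set in Two Subspaces

**Lemma 6.** *Let $u\ge1$ and $\mathcal X\subseteq\mathbb Z_r^u$. Let $Q$ be the least power of $p^4$ exceeding $2ru$, and let $\mathbb K=\mathbb F_{Q^u}$. There are a $\mathbb K$-space $V$ of dimension $m=4ruQ^u$, a linear action $x\mapsto U_x$ of $\mathbb Z_r^u$ on $V$, and subspaces $H,H'\subseteq V$ such that*

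$$\dim(U_xH\cap H')=\begin{cases}m/(4r),&x\in\mathcal X,\\0,&x\notin\mathcal X.\end{cases}\tag{7}$$

*Moreover, every joint eigenspace of any $d$ of the $u$ standard generators has dimension at most $2m/r^d$.*

*Proof.* Since $r$ divides $p^4-1$, the field $\mathbb F_Q$ contains a primitive $r$th root of unity $\zeta$. Write $\zeta^x=(\zeta^{x_1},\dots,\zeta^{x_u})$, and multiply vectors coordinatewise.

We first construct a polynomial, using the standard reduction modulo a power of the ideal of a grid (see [16]). Take $\Phi_0\in\mathbb F_Q[y_1,\dots,y_u]$ with $\Phi_0(\zeta^x)=0$ for $x\in\mathcal X$ and $\Phi_0(\zeta^x)=1$ otherwise. Expand $\Phi_0^u$ in the basis

$$\prod_iy_i^{a_i}(y_i^r-1)^{b_i},\qquad0\le a_i<r,\quad b_i\ge0,$$

and delete the terms with $\sum_ib_i\ge u$. Each deleted term vanishes to order at least $u$ at every $\zeta^x$. The remaining polynomial $\Phi$ therefore vanishes to order at least $u$ at $\zeta^x$ for $x\in\mathcal X$, and equals $1$ at $\zeta^x$ for $x\notin\mathcal X$. Its degree is less than $(2r-1)u$.

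Choose $\mathcal T\subseteq\mathbb F_Q\setminus\{0\}$ of size $2ru$. Let $V$ consist of the pairs $(f,f')$ of functions $\mathbb F_Q^u\times\mathcal T\to\mathbb K$. Define the action by $(U_xf)(\zeta^xy,t)=f(y,t)$, and likewise for $f'$. Put

$$H'=\{(f,f'):\ f'(y,t)=\Phi(y)f(y,t)\text{ for all }y,t\}.$$

Let $H$ consist of the pairs satisfying, for every $\omega\in\mathbb F_Q^u$, both of the following.

- The function $t\mapsto f(\mathbf1+t\omega,t)$ agrees on $\mathcal T$ with a polynomial of degree less than $u$.
- The polynomial of degree less than $2ru$ that interpolates $t\mapsto f'(\mathbf1+t\omega,t)$ on $\mathcal T$ is divisible by $t^u$.

The space $U_xH$ has the same description with $\zeta^x(\mathbf1+t\omega)$ in place of $\mathbf1+t\omega$. As $\omega$ varies, the sets $\{(\zeta^x(\mathbf1+t\omega),t):t\in\mathcal T\}$ partition $\mathbb F_Q^u\times\mathcal T$. An element of $U_xH\cap H'$ is therefore a choice, for each $\omega$, of a polynomial $c_\omega$ of degree less than $u$ such that

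$$t^u\ \text{ divides }\ \Phi\big(\zeta^x(\mathbf1+t\omega)\big)\,c_\omega(t).$$

Here we used that this product has degree less than $2ru$. If $x\in\mathcal X$, every choice works, giving dimension $uQ^u$. Otherwise the first factor has constant term $1$, which forces $c_\omega=0$. This proves (7).

Finally, multiplication by $\zeta$ on $\mathbb F_Q$ has one fixed point and $(Q-1)/r$ orbits of size $r$. Its eigenspaces on functions of one variable thus have dimension at most $(Q-1)/r+1$. Distinct generators act on distinct tensor factors of $V$. A joint eigenspace of $d\le u$ generators therefore has dimension at most

$$mr^{-d}\big(1+(r-1)/Q\big)^d\le mr^{-d}e^{1/2}\le2m/r^d.\qquad∎$$

### D. Proof of Theorem 1(a)

We build a separator in which the messages of $S_x$ together apply $U_x$, while each message handles only one eigenspace. This division among messages is what makes the saving constant. It resembles the Fourier argument of Bernstein and Vazirani [17].

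Let $\mathcal F$ contain one set from each pair in Section IV-C. Apply Lemma 6 with $u=kd$ and

$$\mathcal X=\{x:x\in\mathcal R,\ S_x\in\mathcal F\}\cup\{-x:x\in\mathcal R,\ \overline{S_x}\in\mathcal F\}.$$

Since $r\ne p$, for each $\nu$ we have $V=\bigoplus_{a\in\mathbb Z_r^d}V_{\nu,a}$, where $x_\nu$ in the $\nu$th factor of $(\mathbb Z_r^d)^k$ acts on $V_{\nu,a}$ as $\zeta^{\langle a,x_\nu\rangle}$. Let $\Pi_{\nu,a}$ be the corresponding projections. Put $g=\max\dim V_{\nu,a}\le2m/r^d$, and embed each $V_{\nu,a}$ in $\mathbb K^g$.

Number the pairs $(\nu,j)$ lexicographically as $h=1,\dots,\kappa$, where $\kappa=(r-1)k$. Define

$$Z=\{(v_0,\dots,v_\kappa)\in V^{\kappa+1}:v_0\in H,\ v_\kappa\in H'\},$$

$$\rho_{(\nu,j,a,b)}(v)=\Pi_{\nu,a}\big(v_h-\zeta^{jb}v_{h-1}\big),$$

where $h$ is the number of $(\nu,j)$.

Suppose $S$ contains, for each $(\nu,j,a)$, exactly one message, with last coordinate $b(\nu,j,a)$. Then the equations defining $Z(S)$ say exactly that

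$$v_h=\sum_a\zeta^{j\,b(\nu,j,a)}\,\Pi_{\nu,a}v_{h-1}\qquad\text{for all }h.$$

The $r-1$ steps with a given $\nu$ together multiply $V_{\nu,a}$ by $\zeta$ raised to the power $\sum_jj\,b(\nu,j,a)$. For $S=S_x$, this exponent is $\langle a,x_\nu\rangle$, by (5). For $S=\overline{S_x}$, it is

$$r(r-1)/2-\langle a,x_\nu\rangle\equiv-\langle a,x_\nu\rangle\pmod r.$$

Thus $v_\kappa=U_xv_0$ in the first case and $v_\kappa=U_{-x}v_0$ in the second. Consequently

$$Z(S_x)\cong U_xH\cap H',\qquad Z(\overline{S_x})\cong U_{-x}H\cap H'.$$

By (7), this is a $(g,m/(4r))$-separator. Since $|\mathbb K|>r^u>E$, Lemma 4 gives

$$\sigma\ge\frac{r^d}{48rD}=\frac1{48r(r-1)k}\ge\frac1{960k}.$$

Pass to $\mathbb F_p$ and apply Lemma 5 with $w=48000pN^2k$. The saving remains at least $1/(1000k)$.

Since $Q=O(u)$ and $u\le k\log K/\log3$, the final subpacketization satisfies $\log L\le u\log u+O(\log K)$. For large $K$, this is at most $k\log K\log\log K$. ∎

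### E. Proof of Theorem 2(a)

For an arbitrary $D$-subset, we use the roots of a polynomial in place of eigenspaces.

**Lemma 7.** *Let $U_1,\dots,U_K$ be commuting operators on a $\mathbb K$-space $V$. Suppose $U_i^c=I$ for all $i$, where $c\ge1$ and $|\mathbb K|>cK$. Write $U_S=\prod_{i\in S}U_i$. Suppose subspaces $H,H'$ satisfy $\dim(U_WH\cap H')=s$ and $U_{\overline W}H\cap H'=0$ for all $W\in\mathcal F$. Then $\mathcal F$ has a $(\dim V,s)$-separator.*

*Proof.* Choose nonzero scalars $\lambda_i$ with distinct $c$th powers, and put $\alpha_i=\lambda_iU_i$. For $i\ne j$, the operator $\alpha_i-\alpha_j$ is invertible, because it divides $\alpha_i^c-\alpha_j^c=(\lambda_i^c-\lambda_j^c)I$.

Let $Z$ consist of the polynomials $f=\sum_{h=0}^Df_hz^h$ with coefficients in $V$ such that $f_D\in H$ and $f_0\in H'$. Put $\rho_i(f)=\sum_h\alpha_i^hf_h$, and use the same formula on all of $V[z]$.

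Division gives $f=(z-\alpha_i)\tilde f+\rho_i(f)$. Commutativity gives $\rho_j((z-\alpha_i)\tilde f)=(\alpha_j-\alpha_i)\rho_j(\tilde f)$. By induction, for $|S|=D$, the values $\rho_i(f)$, $i\in S$, all vanish exactly when

$$f=\prod_{i\in S}(z-\alpha_i)\,f_D.$$

In that case $f_0=(-1)^D\big(\prod_{i\in S}\lambda_i\big)U_Sf_D$. Hence $Z(S)\cong U_SH\cap H'$. ∎

Let $\mathcal F$ be intersecting, so that $\overline W\notin\mathcal F$ for every $W\in\mathcal F$.

*Positive saving.* Take $\mathbb K=\mathbb F_{p^{2D}}$, so $|\mathbb K|>\max(E,2K)$. Let $V$ have basis vectors $e_A$ for $A\subseteq[1:D]$ and $e'_B$ for $B\subseteq[D+1:K]$. For $i\le D$, let $U_i$ toggle the membership of $i$ in $A$ and fix every $e'_B$. For $i>D$, let it toggle $i$ in $B$ and fix every $e_A$. These are commuting involutions.

Let $H$ be spanned by $e_\emptyset$ and the $e'_B$ with $B\ne\emptyset$. Let $H'$ be spanned by the vectors

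$$h_A=e_A+\sum_{B:\,A\cup B\notin\mathcal F}e'_B,\qquad A\subseteq[1:D].$$

For $S=A\cup B$, the space $U_SH$ is spanned by $e_A$ and the $e'_{B'}$ with $B'\ne B$. Its intersection with $H'$ is spanned by $h_A$ if $S\in\mathcal F$, and is zero otherwise.

Lemma 7 gives a $(2^{D+1},1)$-separator. Lemma 4 and passage to $\mathbb F_p$ give $\sigma>0$ with

$$L=6N^2D\cdot2^{D+1}\cdot2D=24N^2D^22^D.$$

For $p=2$, the scheme is $\{0,1\}$-linear.

*Saving of order $1/D$.* Apply Lemma 6 with $u=K$, taking $\mathcal X$ to be the indicator vectors of the demands. Apply Lemma 7 to the standard generators, with $c=r$. This gives an $(m,m/(4r))$-separator with $m=2^{O(D\log D)}$, over a field with more than $E$ elements. Lemma 4 gives $\sigma\ge1/(120D)$. Pass to $\mathbb F_p$ and apply Lemma 5 with $w=6000pN^2D$. This leaves $\sigma\ge1/(125D)$ and $L=2^{O(D\log D)}$. ∎

## VI. An Illustrative Example

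A small case shows how a separator reduces the download. Let $N=2$, let the six messages be the edges of the complete graph on four vertices, and let the demands be its four triangles. Take $|\mathbb K|\ge5$, and put

$$Z=\mathbb K^4/\langle(1,1,1,1)\rangle,\qquad\rho_{\{i,j\}}(v)=v_i-v_j\quad(i<j).$$

The equations of a triangle leave the fourth vertex free, so $\dim Z(W)=1$. The complement of a triangle is a spanning star, so $Z(\overline W)=0$. This is a $(1,1)$-separator.

Lemma 4 gives $L=72$. The answers involve $216$ demand symbols and $108$ interference symbols, but six dimensions of the interference are invisible in both answers. The user downloads $216+108-6=318$ symbols. The rate is $36/53$, above the MPIR capacity $2/3$. We do not claim that this rate is optimal.

Most large maximal intersecting families have no separator nearly this small. For $N=2$ and $K=100$, Theorem 2 shows that all of them have capacity above $2/3$. For almost all of them, no balanced linear scheme with $L\le7\cdot10^{10}$ exceeds $2/3$.

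## VII. Open Problems and Future Directions

The counting argument does not cover nonlinear answers. It remains open whether nonlinear schemes can obtain the saving of Theorem 1 with much shorter messages. Explicit hard families would also be of interest.

On the families of Theorem 1, our bounds on the subpacketization needed for a constant saving differ by a factor $O(\log\log K)$ in the exponent. We have not determined the capacity of these families, and we do not know whether Corollary 1 is the worst case. In particular, for fixed $N$ and $\varepsilon$, does subpacketization polynomial in $K$ always suffice to come within $\varepsilon$ of the best linear rate?

Finally, Theorem 2 suggests a question for larger integer values of $K/D$. Does a family have capacity above that of MPIR whenever it contains no partition of the messages into demands?
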